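# The Vanishing Taylor Horizon of Least-Squares Bernstein Models

Claude

*Autonomous unpublished manuscript*

## Abstract

The probability that an uncertain ordinary differential equation (ODE) reaches a box can be bounded by learning a polynomial model and expanding the volume of the transported box in a Taylor series. Amorese and Lahijanian introduced this method and asserted that it converges at every horizon. We show that its horizon shrinks to zero as the model improves. Consider a nonzero analytic system of polynomial growth, fitted by least squares with degree $d$ at $N$ samples of the initial distribution, where $N$ is a sufficiently large power of $d$. For a random box, the radius of convergence has exact order $\log d/d$ in probability. This holds for data with Gaussian noise, and for exact data from any polynomial system with no zero component. With noise, truncation does not help: for any fixed box and horizon, and any prescribed order $k$ above a constant, the computed probability bound exceeds $d^{k/2}$ with probability tending to one.

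## 1 Introduction

A learned model is useful for verification only if its predictions can be certified. Amorese and Lahijanian [1] propose to choose the model with this in mind. They map the initial distribution to the uniform one on a cube, fit a Bernstein polynomial vector field tangent to the faces, and express an event probability as the volume of a transported box. All time derivatives of this volume can be computed exactly. Their Theorem 2 states that the resulting Taylor series has infinite radius. Their Theorem 6 concludes that the probability bound converges to the truth as the degree, sample size and expansion order grow.

The first statement fails for $\dot u=u(1-u)$. The flow $ue^t/(1-u+ue^t)$ has poles at $t=\log((1-u)/u)\pm\pi\mathrm i$, and the poles from the two ends of an interval do not cancel. (The proof in [1] iterates Cauchy's estimate without shrinking the domain.) One might still hope for convergence up to a horizon set by the true system. So we ask: *how much of the horizon survives as the learned model becomes accurate?*

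For a fixed vector field, finite convergence times are familiar. They have been studied for fluid trajectories [8] and for Carleman linearization [3, 9], where the logistic equation is a standard example. These results do not concern fitted fields of growing degree. In approximation theory, near-best polynomials of a nonanalytic function behave badly off the interval [2]. Closest to our work, Demanet and Townsend [4] quantify how least-squares extrapolation amplifies noise.

Growth of the fitted polynomial does not by itself answer the question. A trajectory may avoid the points where the field is large. Moreover, the volume may miss the singularities of the trajectories: it is constant for every divergence-free model. We overcome both obstacles, using the fact that the boundary conditions of [1] force complex trajectories to omit the values $0$ and $1$.

For the least-squares setting of Section 2, our contributions are:

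i. a deterministic theorem that confines nearby models with a long complex-time flow to a thin slab (Theorem 5),

ii. bounds $c\log d/d\le\rho\le C\log N/d$ on the radius $\rho$ for a random box, with noisy or nondegenerate exact data, and $N$ between a large power of $d$ and $e^{o(d)}$ (Theorem 7), and

iii. for noisy data and large polynomial $N$, two-sided estimates of the remainder terms, which make the certificate vacuous at prescribed orders above a constant (Theorem 10).

### 1.1 Notation

Let $\mathbb U^n=(0,1)^n$. A *box* is a product of nondegenerate closed subintervals of $(0,1)$. We write $|\cdot|$ for the largest modulus of an entry, $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_p$ for the norm of $L^p(\mathbb U^n)$. Let $\mathbb D_\tau=\{t\in\mathbb C:|t|<\tau\}$, and let $\Delta(b,r)$ be the open polydisc of radius $r$ about $b$. Degree always means degree in each variable.

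Positive constants $c,C$, and the threshold for "large $d$", are independent of $d$ and of the order $k$. The exponent in $d^{O(1)}$ depends only on $n$ and the number $A$ in Definition 1.

For a polynomial $p$ of degree at most $m$, we use the Markov and Nikolskii inequalities
$$\|\partial_jp\|_\infty\le2m^2\|p\|_\infty,\quad \|p\|_\infty\le(m+1)^n\|p\|_2,\quad \|p\|_\infty\le(m+1)^{2n}\|p\|_1,\tag{1}$$
and Bernstein's inequality, for $x$ in a fixed compact subset of the interior of a box $Q$,
$$|p(x+\mathrm iy)|\le e^{Cm|y|}\max_Q|p|.\tag{2}$$
Removing a linear factor $u-z$ from a univariate $p$ increases $\|p\|_\infty$ by a factor at most $16m^2$. Indeed, by (1), the quotient has at least half its maximal modulus on an interval of length $1/(4m^2)$.

## 2 Problem Formulation

Let $\dot x=f(x)$ on $\mathbb R^n$, with coordinates chosen so that $x_0\sim\mathcal N(0,I)$. Throughout, $f\not\equiv0$ is real analytic, and $f$ and $Df$ grow at most polynomially. With $\Phi$ the normal distribution function, the coordinates $u_i=\Phi(x_i)$ turn $f$ into the field $F_i(u)=\Phi'(x_i)f_i(x)$. It grows at most polylogarithmically at the boundary of $\mathbb U^n$.

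Let $\mathcal M_d$ be the space of *models*: real polynomial fields $g$ of degree at most $d$ with $g_i=u_i(1-u_i)\tilde g_i$ for polynomials $\tilde g_i$. The data are
$$y^j=F(u^j)+\sigma\zeta^j,\qquad j=1,\dots,N,$$
where the $u^j$ are uniform on $\mathbb U^n$, the $\zeta^j$ are standard Gaussian vectors, and all are independent. The noise level $\sigma\ge0$ is fixed, and $N=N(d)$. Let $\hat f\in\mathcal M_d$ be the least-squares fit, and let $F_d$ be the $L^2$ projection of $F$ onto $\mathcal M_d$.

For a model $g$ with flow $\phi_t$, put $J(t,u)=\det D\phi_t(u)$, $\Gamma_0=1$ and $\Gamma_k=\nabla\cdot(\Gamma_{k-1}g)$. Then $\Gamma_k$ has degree at most $kd$ in $u$ and is homogeneous of degree $k$ in $g$. Liouville's formula and induction give, also for complex fields,
$$\partial_t^kJ(t,u)=\Gamma_k(\phi_t(u))\,J(t,u).\tag{3}$$

For a box $R$, the volume function $V(t)=\operatorname{Vol}\phi_t(R)$ has Taylor coefficients $V_k=\frac1{k!}\int_R\Gamma_k$. Let $\rho(g,R)$ be its radius of convergence. The model's probability of being in $R$ at time $\tau$ is $V(-\tau)$. The certificate of [1, Theorem 3] is
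$$\bar P^k_\tau=\sum_{j\le k}V_j(-\tau)^j+\delta_k\operatorname{Vol}(\mathcal R)\frac{\tau^{k+1}}{(k+1)!}.\tag{4}$$
Here $\mathcal R$ contains $\phi_{-t}(R)$ for $0\le t\le\tau$, and $\delta_k\ge\sup_{\mathcal R}(-1)^{k+1}\Gamma_{k+1}$. We take $\delta_k\ge0$, which makes (4) sound. Our results hold for every such choice of $\mathcal R$ and $\delta_k$.

If $F$ is itself a model, exact data recover it. The following definition excludes such cases.

**Definition 1 (Nondegenerate Data).** The data are *nondegenerate* if $\sigma>0$ (in which case put $A=1$), or if $\sigma=0$ and

- (E1) no nonzero polynomial vanishes on the graph of $F$, and
- (E2) for some $A$, $\|F-F_d\|_2\ge d^{-A}$ for all large $d$.

**Problem 1.** Determine the size of $\rho(\hat f,R)$, and the behavior of $\bar P^k_\tau$ for $\hat f$, as $d\to\infty$.

## 3 The Least-Squares Regressor

We first check that Definition 1 covers the usual examples, including the Van der Pol system of [1].

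**Lemma 1.** *If $f$ is polynomial and no $f_i$ is identically zero, then (E1) and (E2) hold.*

*Proof.* By Liouville's theorem $\Phi$ is not elementary, so $x,\Phi'(x),\Phi(x)$ are algebraically independent. Hence so are the $3n$ functions $x_i,\Phi'(x_i),u_i$. The functions $x_i,F_i,u_i$ generate the same field, which gives (E1).

Divide $F_1$ and $F_{d,1}$ by $u_1(1-u_1)$ to get $\tilde F$ and a polynomial $p$. By Section 1.1, $\|\partial_1p\|_\infty\le d^\nu$ for some $\nu$. With $\delta=d^{-\nu-1}$, the polynomial $p$ varies by $o(1)$ as $u_1$ ranges over $[0,2\delta]$.

Let $m$ be the degree of $f_1$ in $x_1$. Restrict the other variables $u'$ to a box on which the leading coefficient does not vanish. Mills' ratio gives $\tilde F\sim c(u')(\log(1/u_1))^{(m+1)/2}$ uniformly as $u_1\to0$, with $|c(u')|$ bounded below. For large $d$ and each $u'$, the values of $\tilde F$ on $[\delta,2\delta]$ and on $[\delta^2,2\delta^2]$ therefore differ by at least $3$. So $|\tilde F-p|\ge1$ throughout one of these intervals, and $\|F-F_d\|_2^2\ge c\delta^6$. ∎

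### 3.1 Accuracy Near the Real Domain

Fix a component $i$. Let $\mathbf p(u)$ list an orthonormal basis of the $i$-th components of models. By (1), $\|\mathbf p\|\le M:=(d+1)^n$ on the cube. Put $r=F_i-F_{d,i}$ and
$$\varepsilon_j=r(u^j)+\sigma\zeta^j_i,\qquad G=\frac1N\sum_j\mathbf p(u^j)\mathbf p(u^j)^T,\qquad \mathbf e=\frac1N\sum_j\mathbf p(u^j)\varepsilon_j.$$
The normal equations and the orthogonality of $r$ to $\mathbf p$ give
$$\hat f_i-F_{d,i}=\mathbf p^TG^{-1}\mathbf e,\qquad \mathbb E\|G-I\|^2\le\frac{M^4}N,\qquad \mathbb E\|\mathbf e\|^2\le\frac{CM^2}N.\tag{5}$$

The kernel $\mathbf p(u)^T\mathbf p(z)$ is a product of $n$ univariate Christoffel–Darboux kernels
$$K(u,z)=c_m\,\omega(u)\omega(z)\frac{p_{m+1}(u)p_m(z)-p_m(u)p_{m+1}(z)}{u-z},\qquad 0<c_m\le1.\tag{6}$$
Here $(\omega,m)$ is $(u(1-u),d-2)$ in the $i$-th variable and $(1,d)$ in the others. The $p_l$ are the orthonormal Jacobi polynomials for the weight $\omega^2$. They satisfy $|\omega p_l|\le C(u(1-u))^{-1/4}$ uniformly in $l$ [5].

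Put $\alpha=1/12$. For a box $Q$, let $Q_d$ be the set of complex points within $c_Q\log d/d$ of $Q$, with $c_Q$ chosen below. Call a model $g$ *accurate on $Q$* if
$$|g-F|\le d^{-\alpha}\quad\text{and}\quad|Dg|\le d^{1-\alpha}\quad\text{on }Q_d.$$

**Lemma 2.** *For a suitable $c_Q>0$ and $N\ge d^{4n+1}$, the fit $\hat f$ is accurate on $Q$ with probability tending to one. For large $d$, every accurate $g$ and every box $R\subseteq Q$ satisfy*
$$\rho(g,R)\ge c\frac{\log d}d,\qquad \max_R|\Gamma_k|\le2\,k!\Big(\frac{Cd}{\log d}\Big)^k.\tag{7}$$

*Proof.* Take a box $Q'$ with $Q$ in its interior, and let $\delta=d^{-1/5}$. Cut $F$ off so that it vanishes within $\delta$ of the boundary and is unchanged beyond distance $2\delta$. This can be done with Lipschitz constant $O(\delta^{-2})$. The Bernstein approximant $h\in\mathcal M_d$ of the resulting field satisfies $|F-h|\le Cd^{-1/10}$ outside the $2\delta$ boundary layer. Inside the layer, $|F-h|\le C\prod_j(u_j(1-u_j))^{-1/4}$.

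For $z$ in a compact subinterval of $(0,1)$, we have
$$|K(u,z)|\le C(u(1-u))^{-1/4}\min(d,|u-z|^{-1}).$$
Hence the integral of $|K|(u(1-u))^{-1/4}$ is $O(\log d)$ over $[0,1]$ and $O(\delta^{1/2})$ over the layer. Since $F_d-h$ is the projection of $F-h$, we get $|F_d-F|\le Cd^{-1/10}\log^nd$ on $Q'$. By (5), $|\hat f-F|\le d^{-1/11}$ on $Q'$ with probability tending to one.

On that event, (2) bounds $\hat f-F$ by $e^{Cd}$ on a fixed complex neighborhood of $Q$. Apply the two-constants theorem on half-discs, one variable at a time. Near $Q$, this gives
$$\log|\hat f-F|(z)\le-\tfrac1{11}\log d+Cd\,|\operatorname{Im}z|.$$
A small $c_Q$ and Cauchy's estimate now give accuracy.

An accurate field is bounded on $Q_d$. So trajectories from $Q$ stay in $Q_d$ for complex $|t|\le c\log d/d$, and $|J|\le2$ there. This implies (7). ∎

### 3.2 Bounds from a Set of Positive Measure

Both main proofs turn a bound on many real parameters into a bound on a complex polydisc. The next lemma does this by standard potential theory [6].

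**Lemma 3.** *Let $E\subseteq[0,1]^l$ be compact, with measure at least $\theta>0$. There is a compact $E'\subseteq E$ of measure at least $\theta/2$ such that*
$$|p(x+w)|\le\exp(72\,l^2m|w|/\theta)\max_E|p|$$
*for all $x\in E'$, all $w\in\mathbb C^l$, all $m$, and all complex polynomials $p$ of degree at most $m$.*

*Proof.* First let $S\subset\mathbb R$ be compact of positive length, with equilibrium measure $\mu$. The function $U(z)=\int\log|z-s|\,d\mu(s)-\log\operatorname{cap}S$ is nonnegative and subharmonic, and vanishes almost everywhere on $S$. Bernstein's lemma states that $|p|\le e^{mU}\max_S|p|$.

By the maximal inequality, all $x$ outside a set of length $6/\Lambda$ satisfy $\mu([x-s,x+s])\le\Lambda s$ for every $s>0$. If also $U(x)=0$, Jensen's formula bounds the mean of $U$ on $|z-x|=2s$ by $2\Lambda s$. The Poisson inequality then gives $U(x+w)\le6\Lambda|w|$.

Now let $E_j$ be the compact set of $x\in E$ at which
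$$|p(x+w)|\le e^{6\Lambda m(|w_1|+\dots+|w_j|)}\max_E|p|$$
for all $m$, $p$ and $w\in\mathbb C^j\times\{0\}$. Applying the univariate result to the slices of $E_{j-1}$ in direction $j$ gives $\operatorname{Vol}E_j\ge\operatorname{Vol}E_{j-1}-6/\Lambda$. Take $\Lambda=12l/\theta$ and $E'=E_l$. ∎

## 4 Radius of the Volume Function Expansion

We show that a large radius forces trajectories to extend in complex time. This confines the model to a thin slab, which the regressor almost always misses.

### 4.1 From Volumes to Trajectories

For a generic model, the Jacobian detects every singularity of the flow. The dimension count below follows the idea of Takens' embedding theorem [7], with the divergence as the observable.

**Lemma 4.** *For $d\ge2n+5$ there is a nonzero polynomial $\Theta$ on $\mathcal M_d$ with the following property. Let $\Theta(g)\ne0$, and let $W\subset(\mathbb C\setminus\{0,1\})^n$ be a polydisc. If $\sum_k\Gamma_k(u)t^k/k!$ converges locally uniformly on $\mathbb D_\tau\times W$, then the flow of $g$ extends holomorphically to $\mathbb D_\tau\times W$.*

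*Proof.* We establish two generic properties of complex models.

First, put $O_g=\big((g\cdot\nabla)^l\,\nabla\cdot g\big)_{l=0}^n$. Its $l$-th entry depends only on the $(l+1)$-jet of $g$. Fix points $u\ne v$ with $g_1(u)\ne0$, choose $j$ with $u_j\ne v_j$, and vary $g_1(w)$ in the directions
$$w_1(1-w_1)(w_1-u_1)^{l+1}(w_j-v_j)^{n+2},\qquad l=0,\dots,n.$$
The $l$-th variation changes neither $O_g(v)$ nor the entries of $O_g(u)$ before the $l$-th. It changes the $l$-th entry at the nonzero rate
$$(l+1)!\,g_1(u)^l\,u_1(1-u_1)(u_j-v_j)^{n+2}.$$
So $O_g(u)=O_g(v)$ imposes $n+1$ independent conditions on $g$. By the fiber dimension theorem, for generic $g$ the pairs $(u,v)$ of this kind with $O_g(u)=O_g(v)$ form a set of dimension at most $n-1$. Thus $O_g$ is generically one-to-one, hence birational onto its image. That is, $u$ is a rational function of $O_g(u)$, with a denominator that does not vanish identically in $u$.

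Second, homogenize $\tilde g_1,\dots,\tilde g_n$ on $(\mathbb P^1)^n$. Their vanishing at a given point imposes $n$ independent conditions, and the points at infinity have dimension $n-1$. So generically they have no common zero at infinity. Choose $\Theta$ so that $\Theta(g)\ne0$ implies both properties.

Near $t=0$, we have $O_g(\phi_t(u))=(\partial_t^{l+1}\log J)_{l=0}^n$. The right side is meromorphic on $\mathbb D_\tau\times W$, so the first property extends $\phi$ meromorphically.

Suppose that some coordinate of $\phi$ has poles. Choose a polar point $(t_0,u)$ that is not a point of indeterminacy of that coordinate. Since $\phi$ is holomorphic near $t=0$, the restriction $\gamma(t)=\phi_t(u)$ is a meromorphic solution with a pole at $t_0$. By the second property, some $\tilde g_i(\gamma)$ has a pole of order at least $d-2\ge2$ there. But
$$\tilde g_i(\gamma)=\frac{\dot\gamma_i}{\gamma_i(1-\gamma_i)}$$
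is the logarithmic derivative of $\gamma_i/(1-\gamma_i)$, and has only simple poles. This is a contradiction. ∎

### 4.2 Regular Models Lie in a Slab

Call a model *$\tau$-regular at $b$* if its flow extends holomorphically to $\mathbb D_\tau\times\Delta(b,d^{-2})$. This is a Borel condition on the model and $b$.

**Theorem 5.** *There is $\beta=\beta(n)$ such that the following holds for each box $Q$ and all large $d$. Let $b\in Q$, let $1/d\le\tau\le1$, and let $h$ be $\tau$-regular at $b$. Then there is $z\in\mathbb C^n$ with*
$$|z|\le C,\qquad \min_j|z_j(1-z_j)|\ge c,\tag{8}$$
*and $|\operatorname{Im}z|\ge\tau|h(b)|/6$, such that $|g(z)|\le Cd$ for every model $g$ that is $\tau$-regular at $b$ and has $\|g-h\|_\infty\le d^{-\beta}$. The constants depend only on $Q$.*

*Proof.* The complex hyperplanes $u_j=0$ and $u_j=1$ are invariant. Hence each coordinate $w(t)$ of a trajectory from $\Delta(b,d^{-2})$ omits $0$ and $1$. Schottky's theorem bounds such a function on $\mathbb D_{3\tau/4}$ in terms of a bound on its value at $0$. Applying it to $w$, $1/w$ and $1/(1-w)$ shows that these trajectories, for both $g$ and $h$, satisfy (8) on $\mathbb D_{3\tau/4}$.

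For $u\in\Delta(b,d^{-2}/2)$, Cauchy's estimates bound the first two $u$-derivatives of $\phi^g_t$ by $Cd^4$, and $|J|$ by $Cd^{2n}$. The function $J$ has no zeros and $J(0,u)=1$. Harnack's inequality for $\log(Cd^{2n}/|J|)$ therefore gives $|J|\ge d^{-O(1)}$ for $|t|\le\tau/2$, and so
$$\|(D\phi_t^g(u))^{-1}\|\le d^{O(1)}.\tag{9}$$
By the inverse function theorem, $\phi^g_t(\Delta(b,d^{-2}/2))$ contains a polydisc of radius $d^{-O(1)}$ about $\phi_t^g(b)$. On this polydisc, $|g|=|\partial_t\phi^g_t|\le C/\tau\le Cd$.

For real $t$, the curve $y(t)=\phi^g_{-t}(\phi^h_t(b))$ solves
$$\dot y=(D\phi^g_t(y))^{-1}(h-g)(\phi^h_t(b)).$$
For large $\beta$, (9) shows that it stays within $d^{O(1)-\beta}$ of $b$ for $|t|\le\tau/2$. So $|\phi^h_t(b)-\phi^g_t(b)|\le d^{O(1)-\beta}$ on this real interval. The difference is bounded by $C$ on $\mathbb D_{3\tau/4}$. By the two-constants theorem, it is at most $Cd^{c_0(O(1)-\beta)}$ for complex $|t|\le\tau/4$, with an absolute $c_0>0$. If $\beta$ is large in terms of $n$, then $\phi^h_t(b)$ lies in the polydisc above for all these $t$.

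Finally, with $s=\tau/4$,
$$s\,h(b)=\frac1\pi\int_0^{2\pi}\operatorname{Im}\phi^h_{se^{\mathrm i\vartheta}}(b)\,\sin\vartheta\,d\vartheta.$$
So some $z=\phi^h_t(b)$ with $|t|=s$ has $|\operatorname{Im}z|\ge\pi\tau|h(b)|/16$. This point does not depend on $g$. ∎

A typical model of degree $d$ is exponentially large at such a point $z$. The condition $|g(z)|\le Cd$ is therefore very restrictive.

### 4.3 The Regressor Misses the Slab

Even without noise, the random sample locations move $\hat f(z)$ by much more than $Cd$.

**Lemma 6.** *Let the data be nondegenerate and $d^{4n+1}\le N=e^{o(d)}$. Uniformly over $z$ satisfying (8) and $|\operatorname{Im}z|\ge\log N/d$,*
$$\mathbb P\big(|\hat f(z)|\le Cd\big)\le d^{O(1)}N^{-1/4}.$$

*Proof.* Use the component $i$ with the largest $\|r\|_2$, and choose $l$ with $|\operatorname{Im}z_l|=|\operatorname{Im}z|$. Chebyshev polynomials satisfy $|T_m(w)|\ge\sinh(m\operatorname{arcsinh}|\operatorname{Im}w|)$. Evaluating $u_i(1-u_i)T_{d-2}(2u_l-1)$ at $z$ therefore gives $\|\mathbf p(z)\|\ge cN$.

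Put $\kappa(u)=\mathbf p(z)^T\mathbf p(u)/\|\mathbf p(z)\|$. Then $\|\kappa\|_2=1$ and $|\kappa|\le M$. We claim that
$$\mathbb E|\kappa(u^1)\varepsilon_1|^2=\sigma^2+\int|\kappa|^2r^2\ge d^{-O(1)}.\tag{10}$$

Only $\sigma=0$ needs proof. By (6), each normalized univariate factor of $\kappa$ is a multiple of $\omega P/(u-z_j)$. Here $P$ is a combination of $p_m$ and $p_{m+1}$ with a unit coefficient vector, and $P(z_j)=0$. By Section 1.1, the polynomials $p_m$, $p_{m+1}$, their first derivatives and $P/(u-z_j)$ are bounded by $d^{O(1)}$ on $[0,1]$. Taking the real or imaginary part of $P$, the factor has modulus at least $d^{-O(1)}\omega|P_0|$, where $P_0=\cos\vartheta\,p_{m+1}+\sin\vartheta\,p_m$ for some real $\vartheta$.

With $P_1=-\sin\vartheta\,p_{m+1}+\cos\vartheta\,p_m$, the confluent form of (6) reads
$$P_0'P_1-P_0P_1'=c_m^{-1}\sum_{l\le m}p_l^2\ge1.$$
Thus $|P_0|+|P_0'|\ge d^{-O(1)}$ on $[0,1]$. Since $P_0$ has at most $d+1$ intervals of monotonicity, $\{|P_0|\le\lambda\}$ has length at most $d^{O(1)}\lambda$. Also, $\{\omega\le\lambda\}$ has length at most $4\lambda$. It follows that
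$$\operatorname{Vol}\{|\kappa|\le\lambda\}\le d^{O(1)}\lambda^{1/(2n)}.$$
Now $\|r\|_4\le CM$ and $\|r\|_2\ge cd^{-A}$. By Cauchy–Schwarz, for a suitable $\lambda=d^{-O(1)}$ this set carries at most half of $\int r^2$. This proves (10).

By (5), both $\|G-I\|$ and $\|\mathbf e\|$ are at most $N^{-3/8}$, except with probability $CM^4N^{-1/4}$. When they are,
$$\frac{\hat f_i(z)-F_{d,i}(z)}{\|\mathbf p(z)\|}=\frac1N\sum_j\kappa(u^j)\varepsilon_j+O(N^{-3/4}).$$
So $|\hat f(z)|\le Cd$ puts the average in a deterministic disc of radius $CN^{-3/4}$. The summands are centered and have third absolute moments at most $d^{O(1)}$. By (10), their real or imaginary parts have variance at least $d^{-O(1)}$. The Berry–Esseen theorem completes the proof. ∎

### 4.4 The Order of the Radius

**Theorem 7.** *Let the data be nondegenerate. Draw the corners $(a,b)$ of a box $R=[a,b]$, independently of the data, from any fixed absolutely continuous law. There is $B_0=B_0(n,A)$ such that, if $d^{B_0}\le N=e^{o(d)}$, then for each $\eta>0$ there are $c,C>0$ with*
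$$\liminf_{d\to\infty}\ \mathbb P\Big(c\,\frac{\log d}d\le\rho(\hat f,R)\le C\,\frac{\log N}d\Big)\ge1-\eta.$$

*Proof.* The zero set of $F$ is null. Choose a compact set $\mathcal B$ of corner pairs, of probability at least $1-\eta$, on which the density is bounded and $|F(b)|\ge2v>0$. Let the box $Q$ contain all the corresponding boxes. Lemma 2 gives the lower bound on $\mathcal B$.

Put $\tau=6\log N/(vd)$. Let $\mathcal G$ be the set of models accurate on $Q$ and within $d^{-\beta}/2$ of $F_d$ in the uniform norm. For large $B_0$, (5) and Lemma 2 give $\mathbb P(\hat f\in\mathcal G)\to1$.

Fix $(a,b)\in\mathcal B$. If some $h\in\mathcal G$ is $\tau$-regular at $b$, fix one. Theorem 5 gives a deterministic $z$ with $|\operatorname{Im}z|\ge\log N/d$, at which every such model is bounded by $Cd$. So, for large $B_0$, Lemma 6 yields
$$\mathbb P(\hat f\in\mathcal G\text{ and }\hat f\text{ is }\tau\text{-regular at }b)\le1/d.\tag{11}$$

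Next, $\Theta(\hat f)\ne0$ almost surely. Indeed, it is a rational function of the data, and it is nonzero because each model is the fit to its own values. If $\sigma>0$, the data have a density. If $\sigma=0$, then (E1), applied to one sample at a time, shows that its numerator remains a nonzero analytic function after the substitution $y^j=F(u^j)$.

Fix $\theta>0$, and suppose that $\{(a,b)\in\mathcal B:\rho(\hat f,[a,b])>3\tau\}$ has measure greater than $\theta$. For some $H$, the compact set
$$E=\{(a,b)\in\mathcal B:|V_k(a,b)|\le H(3\tau)^{-k}\text{ for all }k\}$$
then has measure at least $\theta$. Each $V_k$ is a polynomial in $(a,b)$ of degree at most $kd+1$. For large $d$, Lemma 3 gives $|V_k|\le H\tau^{-k}$ for all $k\ge1$, on the polydisc of radius $d^{-2}$ about each point of $E'$.

Since $\partial_{b_1}\cdots\partial_{b_n}V_k=\Gamma_k(b)/k!$, Lemma 4 shows that $\hat f$ is $\tau$-regular at $b$ for all $(a,b)\in E'$. This set has measure at least $\theta/2$. By (11), Fubini's theorem and Markov's inequality, that occurs together with $\hat f\in\mathcal G$ with probability at most $2/(\theta d)$. As $\theta$ is arbitrary, $\mathbb P((a,b)\in\mathcal B,\ \rho>3\tau)\to0$. ∎

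The two bounds match when $N$ is polynomial in $d$.

**Corollary 8.** *Under the assumptions of Theorem 7, for every fixed $\tau>0$, we have $\limsup_{k\to\infty}\bar P^k_\tau=+\infty$ with probability tending to one.*

*Proof.* With probability tending to one, $\rho<\tau$. Suppose that the partial sums $S_k$ in (4) are bounded above by $H$. Then
$$\sum_k(H-S_k)w^k=\frac{H-V(-\tau w)}{1-w}$$
has nonnegative coefficients and radius $\rho/\tau<1$. By Pringsheim's theorem it is singular at $w=\rho/\tau$. This is impossible, since $V$ is analytic on $\mathbb R$. Finally, $\bar P^k_\tau\ge S_k$. ∎

Thus the joint limit in [1, Theorem 6] fails for this estimator, even with exact data. It fails for the harmonic oscillator $\dot x_1=x_2$, $\dot x_2=-x_1$, whose true event probabilities do not depend on time at all.

## 5 Bounds of Finite Order

A divergent series may still be useful when truncated. We now show that, with noise, the certificate is already vacuous at bounded orders.

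Fix a box $R$, a box $R'$ in its interior, and a point $b$ interior to $R'$ with $F(b)\ne0$. After relabeling, $v=F_1(b)\ne0$. Put $\lambda=\lfloor(d-4)/3\rfloor$ and define the complex field $\xi(u)=(\Xi(u_1-b_1),0,\dots,0)$, where
$$\Xi(x)=\Big(1-\frac{x^2}{b_1^2}\Big)\Big(1-\frac{x^2}{(1-b_1)^2}\Big)(1-x^2)^\lambda(1+\mathrm ix)^\lambda.$$
Its real and imaginary parts lie in $\mathcal M_d$, and $\|\xi\|_\infty\le C$. This perturbation has large high-order terms, but its effect on the real-time flow averages out.

**Lemma 9.** *For $m\ge1$, $|\Gamma_m[\xi](b)|\ge m!(\lambda-1)^m$. Moreover, fix $L>0$, let $d$ be large, and let $g$ be accurate on $R$. For complex $|s|\le s_0:=|v|/10$ and real $|t|\le\ell:=L\log d/d$, the trajectory $\gamma$ of $g+s\xi$ from $b$ exists and satisfies*
$$|\gamma-b|\le d^{-3/4},\qquad|\operatorname{Im}\gamma|\le3/d,\qquad|J(t,b)|\le2.$$

*Proof.* In the variable $y=\mathrm ix$, the coefficients of $\Xi$ are nonnegative and dominate those of $(1+y)^\lambda$. The recursion for $\Gamma_m$ therefore gives
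$$|\Gamma_m[\xi](b)|\ge\prod_{j=1}^m\big(j(\lambda-1)+1\big).$$

Put $x=\gamma_1-b_1$ and $w=e^{-\mathrm i\lambda x}$. As long as the two bounds on $\gamma$ hold, we have $e^{-1}\le|w|\le e$ and
$$g(\gamma)=F(b)+O(d^{-\alpha}),\quad \Xi(x)=1/w+O(d^{-1/2}),\quad \Xi'(x)=\mathrm i\lambda/w+O(d^{1/2}).$$
Hence $\dot w=-\mathrm i\lambda(vw+s)+O(d^{1-\alpha})$, and
$$w(t)=(1+s/v)e^{-\mathrm i\lambda vt}-s/v+o(1).$$
So $0.8-o(1)\le|w|\le1.2+o(1)$, which gives $|\operatorname{Im}x|\le1/d$. The other coordinates have imaginary parts $O(\ell d^{-\alpha})=o(1/d)$, and $|\gamma-b|=O(\ell)$. Both bounds therefore persist for $|t|\le\ell$.

Finally, $\partial_t\log J=\mathrm i\lambda s/w+O(d^{1-\alpha})$. Thus $\partial_t\log(Jw)=-\mathrm i\lambda v+O(d^{1-\alpha})$, and $|Jw|=1+o(1)$. ∎

**Theorem 10.** *Let $\sigma>0$ and $d^{4n+1}\le N\le d^B$. Fix any box $R$ and any $\tau>0$. For each $d$, prescribe a deterministic set of at most $N$ orders $k\ge2$. With probability tending to one, the fit $\hat f$ satisfies, at all these orders,*
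$$N^{-3}\,k!\Big(\frac{cd}{\log d}\Big)^k\le\max_R|\Gamma_k|\le2\,k!\Big(\frac{Cd}{\log d}\Big)^k,\tag{12}$$
*and $\bar P^k_\tau\ge d^{k/2}$ at those with $k\ge72B$.*

*Proof.* Lemma 2 gives accuracy on $R$ and the upper bound. We prove the lower bound on the smaller box $R'$.

Given the sample points, $\hat f$ is Gaussian with covariance $\sigma^2I$ for the inner product $\sum_jg(u^j)\cdot h(u^j)$. Condition also on its component orthogonal to $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. Then
$$\hat f=g_0+s_1\operatorname{Re}\xi+s_2\operatorname{Im}\xi,$$
where $(s_1,s_2)$ has density at most $CN$.

Fix $k\ge2$ and $L>4e(1+2/s_0)$. With $C_1$ chosen below, put
$$\epsilon=N^{-3}/288,\qquad m=\lceil k/\log d\rceil\le k-1,\qquad H=k!\,\epsilon^m(C_1\ell)^{-k}.$$
Let $E$ be the closed set of $(s_1,s_2)$ for which the model is accurate on $R$ and $\max_{R'}|\Gamma_k|\le H$. Since $\Xi(0)=1$ and $\Xi'(0)=\mathrm i\lambda$, accuracy confines $E$ to a unit square. We claim that its area is less than $N^{-3}$.

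Suppose not. Lemma 3, with $w=(s,\mathrm is)$, gives an accurate $g$ such that $\max_{R'}|\Gamma_k[g+s\xi]|\le e^kH$ for complex $|s|\le\epsilon$. Expand the Jacobian of $g+s\xi$ at $b$ as $\sum_jJ_j(t)s^j$. By (2), (3) and Lemma 9, its $k$-th time derivative has modulus at most $C_1^kH$ for $|s|\le\epsilon$ and $t\in[-\ell,\ell]$. This defines $C_1$, which depends only on $R'$ and $b$. Cauchy's estimates at the radii $s_0$ and $\epsilon$ give
$$|J_m|\le2s_0^{-m},\qquad|J_m^{(k)}|\le k!\,\ell^{-k}\qquad\text{on }[-\ell,\ell].$$

We interpolate between these bounds, as in the Landau–Kolmogorov inequality. The Taylor polynomial $T$ of $J_m$ at $0$, of degree $k-1$, satisfies $|T|\le(1+2/s_0)^m$ on $[-\ell,\ell]$. Bernstein's lemma gives $|T(t)|\le e^{k|t|/\ell}(1+2/s_0)^m$ for complex $t$. Cauchy's estimate at radius $m\ell/k$ then yields
$$\frac{|J_m^{(m)}(0)|}{m!}\le\Big(\frac{ek}{m\ell}\Big)^m(1+2/s_0)^m<\Big(\frac d4\Big)^m.$$
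But $J_m^{(m)}(0)$ is the coefficient of $s^m$ in $\Gamma_m[g+s\xi](b)$, which is $\Gamma_m[\xi](b)$. This contradicts Lemma 9 and proves the claim.

So $(s_1,s_2)\in E$ has probability at most $CN^{-2}$. Since $\epsilon^{1/\log d}\ge c$, we have
$$H\ge H_k:=N^{-3}k!(cd/\log d)^k.$$
A union bound gives $\max_{R'}|\Gamma_k|\ge H_k$ at all prescribed orders and their successors. This proves (12).

It remains to rule out cancellation in (4). Let $k\ge72B$. For $0\le t\le d^{\alpha-1}$, the trajectory of $\hat f$ from $b$ stays in $R'$, and $e^{-n}\le J\le e^n$. Take a finite difference of $J$ of order $k+1$ across this interval. The mean value theorem and (3) give
$$\min_{R'}|\Gamma_{k+1}|\le C(k+1)!\,(2ed^{1-\alpha})^{k+1}\le H_{k+1}/2.$$
The polynomial $p=\delta_k-(-1)^{k+1}\Gamma_{k+1}$ is nonnegative on $\mathcal R$, and its oscillation on $R'$ is at least $H_{k+1}/2$. By (1), rescaled to $R'$,
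$$\int_{R'}p\ge c(kd)^{-2n}H_{k+1}.$$

Accuracy gives a constant $t_0\in(0,\tau]$ with $R'\subseteq\phi_{-t}(R)$ for $0\le t\le t_0$. Taylor's formula with integral remainder now yields
$$\bar P^k_\tau-V(-\tau)\ge\int_0^\tau\frac{(\tau-t)^k}{k!}\int_{\phi_{-t}(R)}p\,du\,dt\ge\frac{t_0\tau^k}{(k+1)!}\int_{R'}p.$$
The right side is at least $d^{-3B-2n}(cd/\log d)^k$. Since $3B+2n\le k/18$, this exceeds $d^{k/2}$ for large $d$. ∎

For example, the conclusion holds simultaneously for all $72B\le k\le N$, so choosing the best order in this range after seeing the data does not help. It also holds along every prescribed sequence $k(d)\to\infty$.

## 6 Discussion

The loss of horizon is not caused by loose Bernstein bounds or a coarse reachable set. Theorem 7 concerns the exact Taylor coefficients, and Theorem 10 permits the exact tube and the smallest admissible $\delta_k$. The cause is a small fitting error at frequency comparable to $d$, which the recursion for $\Gamma_k$ amplifies. In the range of Theorem 7, more data can improve the radius at most logarithmically.

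**Limitations.** The results are asymptotic and require $N$ to be a large power of $d$. They do not contradict the low-degree experiments in [1]. They concern ordinary least squares with samples from the initial distribution, and an expansion about a single time. We do not analyze other estimators or the flowpipe algorithm of [1]. For exact data we prove divergence for random boxes, while the statement for every box and prescribed finite orders uses noise.

## 7 Conclusion

For nondegenerate data of large polynomial size and a random box, the volume expansion of a degree-$d$ least-squares Bernstein model has radius of order $\log d/d$. No fixed horizon survives as the degree grows. With Gaussian noise, the certificate also becomes vacuous at prescribed orders above a constant. An asymptotic guarantee in this regime must therefore change the regressor or the propagation step.
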